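\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{pf}[1][Proof]{\par{\em #1: }}{\hfill$\Box$\par\medskip}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\N{{\mathbb N}}
\def\A{{\cal A}}
\def\S{{\cal S}}
\def\ii{{\mathrm i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\Real}{Real}

\begin{document}

\title{Synchronizability of linear systems coupled via two weighted networks is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system with prescribed inner coupling matrices is called synchronizable if two or more copies of it synchronize for some choice of networks with nonnegative weights. For one undirected network, or several commuting ones, this is decided by an eigenvalue test on a single system. We show that for two networks that need not commute, whether directed or undirected, no algorithm decides it, even in one fixed (large) state dimension. More precisely, we determine which sets occur as the set of synchronizable parameters of a rational affine family of systems on the open unit cube. They are exactly the effectively open subsets of the cube, in both continuous and discrete time. For undirected networks in continuous time, this remains true when each network merely diffuses its own group of state variables. For such networks we also prove undecidability with a fixed stability margin, allowing general inner coupling matrices and unbounded state dimension.
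\end{abstract}

\begin{IEEEkeywords}
synchronization, multiplex networks, graph theory, undecidability
\end{IEEEkeywords}

\section{Introduction}

The theory of synchronization in networks rests on separating the dynamics of a node from the topology of the coupling. For a single network, the node determines a region of the complex plane, and the synchronous state is stable when the nontrivial Laplacian eigenvalues lie in that region \cite{wuchua,pecora}. The first thing one reads from the region is whether any network can synchronize the system. This is the starting point of the usual classification of oscillators \cite{boccaletti}. When the systems interact through several networks, each acting on the state in its own way, the networks can succeed together where each fails alone. It is then natural to ask which systems can be synchronized in this way.

Several approaches extend the eigenvalue criterion to multiple networks. Sorrentino \cite{sorrentino} treats commuting Laplacian matrices and other special cases, and Berner et al. \cite{berner} decompose a class of multiplex systems. Wu \cite{wu} allows directed networks. For simultaneously triangularizable Laplacian matrices he reduces the linear problem to a region $\S\subset\C^r$ that depends only on the node, and for more general networks he gives sufficient conditions. Other treatments of the noncommuting case lead to equations whose dimension can grow with the network \cite{irving,genio1} or to approximations \cite{genio2}. See \cite{battiston} for a recent survey. These works leave open whether some other test on the node, perhaps much more elaborate than $\S$, characterizes the systems that multiple networks can synchronize.

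We show that no effective test does, already for linear time-invariant systems and two weighted networks of unrestricted size. In contrast to the works above, 1) we assume no algebraic relation between the Laplacian matrices, 2) we characterize exactly the parameter regions on which a rational affine family can be synchronizable, 3) we show that the number of nodes needed has no computable bound, and 4) we show that all of this occurs for systems whose region $\S$ is empty.

The closest results that we know come from outside synchronization theory. Acevedo, Blekherman, Debus and Riener \cite{acevedo}, following \cite{hatami,brw}, use power sums to reduce Hilbert's tenth problem to polynomial inequalities between traces of symmetric matrices. We borrow the idea of detecting integers by power sums. Mehta, Slofstra and Zhao \cite{mehta} prove that trace positivity of noncommutative polynomials is undecidable. These results do not apply directly here. Stability is an open condition, so it cannot impose an equation. For directed networks it constrains only the eigenvalues of nonnormal matrices, which control neither norms nor products. Our main theorem uses the negative solution of Hilbert's tenth problem \cite{matiyasevich}. The version with a fixed margin uses the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip,bcv}.

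Section \ref{sec:prelim} collects the algebraic tools. Section \ref{sec:continuous} states and proves the results in continuous time, and Section \ref{sec:discrete} carries the main one over to discrete time.

\section{Mathematical preliminaries}\label{sec:prelim}

We write $e=(1,\dots,1)^T$, $e_i$ for the standard basis vectors, $[X,Y]=XY-YX$ and $\N=\{0,1,\dots\}$. Norms are Euclidean or operator norms. A matrix is {\em Hurwitz} if all its eigenvalues have negative real part.

A {\em Laplacian matrix} is a real square matrix with zero row sums and nonpositive off-diagonal entries. It describes a weighted directed network, which is undirected if the matrix is symmetric. For a Laplacian matrix $G$ of order $n\geq 2$ put $\hat G=\Gamma^TG\Gamma$, where the columns of $\Gamma$ are an orthonormal basis of $e^\perp$. The choice of basis is immaterial, as long as the same one is used for all networks. We have $\Gamma^TG=\hat G\Gamma^T$, and the eigenvalues of $G$ are $0$ together with those of $\hat G$. If $G$ is symmetric, then $\hat G\succeq0$. Conversely, for any real $X$ of order $n-1$ and any $\gamma>n\|X\|$,
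\begin{equation}\label{eq:realize}
G=\gamma\left(I-\tfrac1n ee^T\right)+\Gamma X\Gamma^T
\end{equation}
is a Laplacian matrix with $\hat G=\gamma I+X$. It is symmetric if $X$ is.

Unless stated otherwise, a {\em polynomial} has rational coefficients, two noncommuting matrix variables, and possibly real scalar parameters $\alpha=(\alpha_1,\dots,\alpha_d)$. Reversing every monomial of $p$ gives $p^T$, and $\Sym p=(p+p^T)/2$. At symmetric arguments, $p^T$ evaluates to the transpose of $p$.

\begin{definition}
A subset of $\R^d$ is {\em effectively open} if it is the union of a recursively enumerable collection of open balls with rational centers and radii.
\end{definition}

\begin{lemma}\label{lem:dioph}
If $\Omega\subset\R^d$ is effectively open, then there is an ordinary polynomial $\Phi$ with integer coefficients such that
\[
\Omega=\{\alpha:\ \Phi(\alpha,k)>0\text{ for some }k\in\N^\nu\}.
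\]
\end{lemma}
\begin{pf}
To $j=(j_0,j',j'')\in\N\times\N^d\times\N^d$ associate the ball $\|(j_0+1)\alpha-j'+j''\|^2<d$. Every point lies in arbitrarily small balls of this form. Hence $\Omega$ is the union of those that are contained in one of its enumerated balls, and the corresponding set of indices $j$ is recursively enumerable. The Davis--Putnam--Robinson--Matiyasevich theorem \cite{matiyasevich} states that such a set has the form $\{j: f(j,l)=0\text{ for some tuple }l\text{ over }\N\}$ for an integer polynomial $f$. Take $k=(j,l)$ and $\Phi=d-\|(j_0+1)\alpha-j'+j''\|^2-d\,f(j,l)^2$.
\end{pf}

The next lemma is the familiar block cyclic linearization.

\begin{lemma}\label{lem:cyclic}
Let $P$ be a polynomial with coefficients in $\mathbb Q[\ii]$ and total degree at most $\ell$, where $\ell\geq2$. One can construct
\[
C=I\otimes C_0(\alpha)-X_1\otimes C_1-X_2\otimes C_2,
\]
with real rational coefficients and $C_0$ affine in $\alpha$, with the following property. For real $X_1,X_2,\alpha$, the nonzero eigenvalues of $C$ are the $\ell$-th roots of the nonzero eigenvalues of $P(X_1,X_2)$, together with their conjugates.
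\end{lemma}
\begin{pf}
Write $P=\sum_jc_jw_{j1}\cdots w_{j\ell}$, where each letter $w_{ji}$ is $1$, $X_1$, $X_2$ or a parameter. Then $P=K_1\cdots K_\ell$, where $K_1$ is the block row $(c_jw_{j1})_j$, $K_\ell$ is the block column $(w_{j\ell})_j$, and $K_i=\diag_j(w_{ji})$ otherwise. Let $K$ have the block $K_i$ in position $(i,i+1)$, with indices modulo $\ell$, and zeros elsewhere. For $\zeta\neq0$, the equations $K_iv_{i+1}=\zeta v_i$ have a nonzero solution exactly when $Pv_1=\zeta^\ell v_1$ does. The real matrix $\left(\begin{smallmatrix}\re K&-\im K\\ \im K&\re K\end{smallmatrix}\right)$ is similar to $K\oplus\bar K$, and has the required form after a permutation of coordinates.
\end{pf}

We also need approximate common eigenvectors, with errors independent of the dimension.

\begin{lemma}\label{lem:filter}
Let $H$ be symmetric with $\|H\|\leq1$, let $v$ be a complex unit vector, and let $0<\delta\leq1$. Suppose that $\|(B_i-b_iI)v\|\leq\delta$ and $\|[B_i,H]\|\leq\delta$ for some matrices $B_i$ and scalars $b_i$. Then there are $h\in[-1,1]$ and a unit vector $v'$ such that $\|(H-hI)v'\|$ and all $\|(B_i-b_iI)v'\|$ are at most $5\delta^{1/4}$.
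\end{lemma}
\begin{pf}
Put $\eta=\sqrt\delta$ and divide $[-1,1]$ into at most $3/\eta$ intervals of length at most $\eta$. For one of them, the corresponding spectral projection of $H$ maps $v$ to a vector of squared norm at least $\eta/3$. Choose $h$ in that interval and let $F=\eta(H-(h+\ii\eta)I)^{-1}$. Then
\[
\|F\|\leq1,\qquad \|Fv\|^2\geq\eta/6,\qquad \|(H-hI)F\|\leq\eta,\qquad \|[B_i,F]\|\leq\delta/\eta=\eta .
\]
For $v'=Fv/\|Fv\|$ all the norms in question are at most $2\sqrt{6\eta}\leq5\delta^{1/4}$.
\end{pf}

The following two lemmas store many matrices in two. Both adapt the standard device of generating matrix units from a diagonal matrix and one other matrix.

\begin{lemma}\label{lem:symcode}
For each $J$ one can construct distinct positive integers $h_1,\dots,h_g$ and homogeneous polynomials $p_1,\dots,p_J$ of a common positive degree, vanishing at scalar arguments, with the following property. For any real $Y_1,\dots,Y_J$ of any common order $N$, there is a symmetric $g\times g$ block matrix $X_2$ with zero diagonal blocks such that, with $X_1=\diag(h_1,\dots,h_g)\otimes I_N$,
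\[
p_j(X_1,X_2)=I_g\otimes Y_j\qquad(1\leq j\leq J).
\]
\end{lemma}
\begin{pf}
Let $g=2J+3$ and let the $h_a$ be distinct primes. Give $X_2$ the block $Y_j$ in position $(2j-1,2j)$, the block $Y_j^T$ in position $(2j,2j-1)$, and $I_N$ in all other off-diagonal positions.

The ratios $h_a/h_b$ with $a\neq b$ are distinct and differ from $1$. By interpolation, for $a\neq b$ there is a form $f(x,y)=\sum_ic_ix^iy^{g^2-i}$ that equals $1$ at $(h_a,h_b)$ and $0$ at every other pair $(h_{a'},h_{b'})$. In particular $f(x,x)=0$. The polynomial $\pi_{ab}=\sum_ic_iX_1^iX_2X_1^{g^2-i}$ therefore vanishes at scalars. At our pair it keeps block $(a,b)$ of $X_2$ and erases the others.

For any $a,b$, choose $c>2J$ different from both. Then $\varepsilon_{ab}=\pi_{ac}\pi_{cb}$ evaluates to $e_ae_b^T\otimes I_N$. Take $p_j=\sum_a\varepsilon_{a,2j-1}\,\pi_{2j-1,2j}\,\varepsilon_{2j,a}$.
\end{pf}

For directed networks we will use one consequence of the nonnegativity of the weights. If $G$ is a Laplacian matrix and $W=I-G$, then $\tr W^2=\sum_iW_{ii}^2+\sum_{i\neq j}W_{ij}W_{ji}\geq0$. Removing the eigenvalue $1$ of $W$ gives
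\begin{equation}\label{eq:trace}
-\tr\,(I-\hat G)^2\leq1 .
\end{equation}
This is an elementary case of the trace conditions in the nonnegative inverse eigenvalue problem \cite{loewy}. The next encoding makes it nearly an equality.

\begin{lemma}\label{lem:dircode}
For each $J$ there are polynomials $p_1,\dots,p_J$, vanishing at scalar arguments, and arbitrarily large $n$ with the following property. For any real tridiagonal $Y_1,\dots,Y_J$ of order $n-1$, there are Laplacian matrices $G_1,G_2$ of order $n$ such that, in a suitable basis $\Gamma$,
\[
(I-\hat G_2)^2=-\tfrac1nI,\qquad p_j(\hat G_1,\hat G_2)=Y_j\qquad(1\leq j\leq J).
\]
\end{lemma}
\begin{pf}
Let $h=6J+3$. By Dirichlet's theorem there are infinitely many primes $n\equiv2h+1\pmod{4h}$. For these, $n\equiv3\pmod4$ and $n-1=2hN$ with $N$ an integer. Let $\Theta_{ij}$ be the Legendre symbol of $j-i$ modulo $n$. This is Paley's matrix \cite{paley}, which satisfies $\Theta^T=-\Theta$, $\Theta e=0$ and $\Theta^2=ee^T-nI$. Hence
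\[
G_2=I-\tfrac1n(ee^T+\Theta)
\]
is a Laplacian matrix, and $B=I-\hat G_2$ is skew-symmetric with $B^2=-I/n$. Choose $\Gamma$ so that $B=n^{-1/2}\left(\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right)$.

Let $H=\diag(1,\dots,h)\otimes I_N$ and let $Z$ be an $h\times h$ block matrix, specified below. By Eq. (\ref{eq:realize}), for large $\gamma$ there is a Laplacian matrix $G_1$ with
\[
\hat G_1=\gamma I+\sqrt n\begin{pmatrix}Z&H/2\\H/2&Z\end{pmatrix}.
\]
Direct multiplication gives
\[
U:=[\hat G_1,B]=\begin{pmatrix}H&0\\0&-H\end{pmatrix},\qquad
V:=B[\hat G_1,U]=\begin{pmatrix}-H^2&[Z,H]\\ {}[Z,H]&-H^2\end{pmatrix}.
\]
Index the $2h$ blocks of size $N$ by $(\pm,a)$. The projection onto each block is a Lagrange polynomial in $U$. The block of $V$ in position $((\pm,a),(\mp,b))$ is $(b-a)Z_{ab}$.

Set $Z_{aa}=0$ and $Z_{a,a+1}=I_N$, with indices modulo $h$. Since $h$ is odd, the steps $(\pm,a)\to(\mp,a+1)$ form one cycle through all $2h$ blocks. Multiplying the corresponding blocks of $V$ along this cycle, we obtain every $e_ie_j^T\otimes I_N$ as a polynomial in $U$ and $V$. We then obtain every $e_ie_j^T\otimes Z_{ab}$ with $a\neq b$ as well.

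Each $Y_j$ is block tridiagonal, so it is determined by at most $6h$ blocks in fixed positions. There remain $h(h-2)\geq6hJ$ unused blocks of $Z$, and we store the blocks of the $Y_j$ there. Let $p_j$ be the sum of the polynomials that put the blocks of $Y_j$ in their places. It does not depend on $N$ or on the $Y_j$. It vanishes at scalars because every term contains $V$.
\end{pf}

\section{Continuous-time systems}\label{sec:continuous}

A {\em system} is a tuple $(A,D_1,\dots,D_r)$ of real $m\times m$ matrices. Coupling $n$ copies via networks with Laplacian matrices $G_1,\dots,G_r$ gives the linear case of the model in \cite{wu}:
\begin{equation}\label{eq:main}
\dot x=\Big(I\otimes A-\sum_{k=1}^rG_k\otimes D_k\Big)x,\qquad x=(x_1,\dots,x_n).
\end{equation}
Eq. (\ref{eq:main}) {\em synchronizes} if $x_i-x_j\to0$ for all $i,j$ along every solution. Multiplying by $\Gamma^T\otimes I$ shows that this happens exactly when the {\em transverse matrix}
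\[
\A=I\otimes A-\sum_k\hat G_k\otimes D_k
\]
is Hurwitz.

\begin{definition}
A system is {\em synchronizable via directed (undirected) networks} if Eq. (\ref{eq:main}) synchronizes for some $n\geq2$ and some (symmetric) Laplacian matrices $G_1,\dots,G_r$ of order $n$. A {\em family} is a system with $A=A_0+\sum_i\alpha_iA_i$, where $\alpha\in(0,1)^d$ and all $A_i$ and $D_k$ are rational. We write $\Omega_{\rm dir}$ and $\Omega_{\rm und}$ for the sets of $\alpha\in(0,1)^d$ at which the family is synchronizable via directed and via undirected networks.
\end{definition}

We first recall the commuting case. Up to a sign convention, the region of \cite{wu} is
\[
\S=\Big\{\lambda\in\C^r:\ A-\sum_k\lambda_kD_k\text{ is Hurwitz}\Big\}.
\]
Simultaneously triangularizable networks synchronize the system exactly when all joint eigenvalues of the $\hat G_k$ lie in $\S$. For commuting undirected networks the joint eigenvalues lie in $[0,\infty)^r$, and every point of this orthant occurs with $n=2$. So such networks can synchronize the system if and only if $\S$ meets the orthant, and then two nodes suffice. By Tarski's theorem \cite{tarski}, this condition is decidable and defines a semialgebraic set of parameters. Our main result describes what happens without commutativity.

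\begin{theorem}\label{thm:main}
For a set $\Omega\subset(0,1)^d$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\Omega$ is effectively open;
\item[(b)] $\Omega=\Omega_{\rm dir}$ for a family with $r=2$;
\item[(c)] $\Omega=\Omega_{\rm und}$ for a family with $r=2$ in which $D_1$ and $D_2$ are diagonal $0$--$1$ matrices with $D_1D_2=0$.
\end{enumerate}
The families in (b) and (c) can be chosen so that $\S$ is empty for every $\alpha$. For every family with any number $r$ of networks, $\Omega_{\rm dir}$ and $\Omega_{\rm und}$ are effectively open.
\end{theorem}
\begin{pf}
For fixed $n$, the set of $\alpha$ at which some networks on $n$ nodes synchronize the family is open. By the Routh--Hurwitz criterion it is defined by a first-order formula over the reals with rational coefficients. Tarski's algorithm therefore decides whether it contains a given rational ball. Running through all $n$ and all balls proves the last assertion, so each of (b) and (c) implies (a). The converse implications, with $\S$ empty, are proved in Sections \ref{sec:und} and \ref{sec:dir}.
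\end{pf}

Thus two networks already produce every region that any number of networks can produce. In (c) the coupling is ordinary diffusion: one group of state variables diffuses over the first network, a disjoint group over the second, and the rest are not coupled.

\begin{corollary}\label{cor:undecidable}
In each of the settings (b) and (c) there is a single family with $d=1$ such that:
\begin{enumerate}
\item no algorithm decides, given a rational $\alpha$, whether the system is synchronizable;
\item on the synchronizable rational $\alpha$, the least number of nodes needed is not bounded by any computable function of $\alpha$ defined on all rationals in $(0,1)$.
\end{enumerate}
\end{corollary}
\begin{pf}
Let ${\cal K}\subset\N$ be recursively enumerable and not recursive. Apply Theorem \ref{thm:main} to $\Omega=\bigcup_{j\in{\cal K}}(2^{-j-1},2^{-j})$. The system at $\alpha=3\cdot2^{-j-2}$ is synchronizable exactly when $j\in{\cal K}$. A computable bound on $n$, together with Tarski's algorithm, would decide this.
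\end{pf}

Whether given rational networks synchronize a given rational system is of course decidable. What the corollary excludes is an exact criterion on the node alone. In particular, no finite list of eigenvalue conditions or matrix inequalities computed from $(A,D_1,D_2)$ can be both necessary and sufficient for synchronizability.

\subsection{Systems as tests}

We regard a family with $r=2$ as a {\em test}, which a pair of networks {\em passes} at $\alpha$ if $\A$ is Hurwitz. A direct sum of tests is passed exactly when each summand is passed, so we can impose finitely many tests at once.

\begin{lemma}\label{lem:diffusive}
Let $q=q^T$ be a polynomial. There is a test with $D_1,D_2$ as in Theorem \ref{thm:main}(c) that two undirected networks pass if and only if
\[
q(R_1,R_2)\succ0,\qquad\text{where }R_k=(I+\hat G_k)^{-1}.
\]
If $q(R_1,R_2)$ is singular, then so is $\A$.
\end{lemma}
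\begin{pf}
Write $q=\sum_jc_jw_{j1}\cdots w_{j\ell_j}$, where $\ell_j\geq1$, each letter is $1$, $R_1$, $R_2$ or a parameter, and the list of terms is invariant under reversal. Choose a rational $\varepsilon>0$ with $\varepsilon\sum_j|c_j|\ell_j\leq\frac12$. The node has state variables $y$ and $z_{ji}$, $1\leq i\leq\ell_j$. Writing $z_{j,\ell_j+1}=y$, its equations are
\[
\dot y=-\varepsilon\sum_jc_jz_{j1},\qquad \dot z_{ji}=-z_{ji}+a_{ji}z_{j,i+1}.
\]
Here $a_{ji}=w_{ji}$ if that letter is a parameter, and $a_{ji}=1$ otherwise. Let $D_k$ be the coordinate projection onto those $z_{ji}$ for which $w_{ji}=R_k$.

For $\re s\geq0$, let $q_s$ be obtained from $q$ by replacing each letter $R_k$ by $((s+1)I+\hat G_k)^{-1}$ and dividing each other letter by $s+1$. Eliminating the $z_{ji}$ shows that $s$ is an eigenvalue of $\A$ exactly when $sI+\varepsilon q_s$ is singular. Since $q_0=q(R_1,R_2)$, the last assertion follows.

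On the closed right half-plane, each substituted letter and its derivative have norm at most $1$. Hence $\varepsilon\|q_s-q_0\|\leq|s|/2$. Suppose that $q_0\succ0$ and that $(sI+\varepsilon q_s)v=0$ for a unit vector $v$. Then $|s|<|s+\varepsilon v^*q_0v|\leq|s|/2$, which is impossible. So $\A$ is Hurwitz.

Conversely, suppose that $\lambda_{\min}(q_0)\leq0$. For real $s\geq0$ the matrix $q_s$ is symmetric. The function $s+\varepsilon\lambda_{\min}(q_s)$ is continuous, is nonpositive at $0$ and tends to $+\infty$. So it has a zero, and $\A$ is not Hurwitz.
\end{pf}

If $q$ vanishes at scalars, then the case $n=2$ shows that $\det(A-\lambda_1D_1-\lambda_2D_2)$ vanishes on $[0,\infty)^2$. It then vanishes identically, so $\S$ is empty.

For example, take $q=-[R_1,R_2]^2$. The resulting system cannot be synchronized by either network alone, nor by any simultaneously triangularizable pair. Now take a path on three nodes and put one edge in each network. Then $[R_1,R_2]$ is a nonzero skew-symmetric $2\times2$ matrix. So $q\succ0$, and the three systems synchronize.

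For directed networks we use tests that locate eigenvalues.

\begin{lemma}\label{lem:tests}
Let $q$ be a polynomial, and let $z$ range over the eigenvalues of $q(\hat G_1,\hat G_2)$.
\begin{enumerate}
\item There is a test $\Pos(q)$ that is passed if all $z\in(0,2)$, and only if all $z$ satisfy $\re z>0$ and $|z|<3$.
\item Let $M\geq2$. For every sufficiently small rational $c>0$ there is a test $\Real_c(q)$ that is passed if all $z\in(0,c/2)$, and only if all $z$ satisfy
\begin{equation}\label{eq:cusp}
\re z>0,\qquad |z|<c,\qquad |\im z|\leq|z|^M .
\end{equation}
\end{enumerate}
In both tests, $\A$ is singular if some $z=0$.
\end{lemma}
\begin{pf}
For the first test, apply Lemma \ref{lem:cyclic} to $P=1-q$ with $\ell\geq10$, and take $\A=C-I$. It is passed if all $|1-z|<1$, and $z=0$ makes $\A$ singular. Suppose that it is passed and that $w=1-z\neq0$. Then $w$ has an $\ell$-th root $\varrho e^{\ii\theta}$ with $|\theta|\leq\pi/\ell$, and $\varrho\cos\theta<1$. Hence
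\[
|w|<\cos^{-\ell}(\pi/\ell)\leq\big(1-\pi^2/(2\ell)\big)^{-1}<2 .
\]
Also $\re w=\varrho^\ell\cos\ell\theta<1$. This is clear if $|\ell\theta|\geq\pi/2$. Otherwise it follows from $\cos\ell\theta\leq\cos^\ell\theta$, a consequence of the addition formula.

For the second test, fix $\ell\geq\max\{2,(M+1)\deg q\}$. Let $f$ be the Taylor polynomial of degree $M+1$ of $(1+\ii z-z^{M+1})^\ell$. Apply Lemma \ref{lem:cyclic} to $P=f(q)$, and take the direct sum of the test $C-I$ with $\Pos(3q/c)$. The latter forces $\re z>0$ and $|z|<c$.

For small $|z|$, one $\ell$-th root of $f(z)$ is $1+\ii z-z^{M+1}+O(|z|^{M+2})$. The others are near the other roots of unity and have real part less than $1$. So $C-I$ is Hurwitz exactly when
\begin{equation}\label{eq:boundary}
-\im z-\re z^{M+1}+O(|z|^{M+2})<0
\end{equation}
for all $z$, where the error term does not depend on $c$. This holds for small real $z>0$. It also implies $-\im z\leq|z|^M$ when $c$ is small. The eigenvalues of the real matrix $q$ are closed under conjugation, so Eq. (\ref{eq:cusp}) follows.
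\end{pf}

For the next two subsections fix an effectively open $\Omega\subset(0,1)^d$ and a polynomial $\Phi$ as in Lemma \ref{lem:dioph}. Choose $\kappa\geq3$ at least the degree of $\Phi$, and define the polynomial
\[
\Psi(\alpha,u_0,\dots,u_\nu)=u_0^\kappa\,\Phi(\alpha,u_1/u_0,\dots,u_\nu/u_0).
\]
In both constructions, a pair of networks that passes the tests determines a small $t>0$ and numbers very close to integer multiples $k_jt$. A last test forces $\Psi(\alpha,t,k_1t,\dots,k_\nu t)=t^\kappa\Phi(\alpha,k)$ to be positive. Equations are replaced by strict inequalities whose tolerance is a high power of $t$.

\subsection{Undirected networks}\label{sec:und}

Here the integers come from a quantitative form of the ladder argument for the quantum harmonic oscillator.

\begin{pf}[Proof of (a)$\Rightarrow$(c)]
{\em The tests.} Apply Lemma \ref{lem:symcode} with $J=4\nu+1$, and substitute $X_k=R_k-\frac12I$. Call the resulting polynomials $T,H_1,\dots,H_{2\nu},S_1,\dots,S_{2\nu}$, and replace $T$ and the $H_j$ by their symmetrizations. Let $\cal E$ be the list of polynomials
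\[
[T,H_j],\quad[H_i,H_j],\quad[T,S_j],\quad [H_j,S_j]+TS_j,\quad(T^2-S_j^TS_j)H_j .
\]
Let $L$ be a large integer, depending only on $\Psi$, and put $M=16^\nu(L+4)$. By Lemma \ref{lem:diffusive} we impose
\begin{gather}
0\prec T\prec\tfrac12I,\qquad H_j^2\prec I,\qquad S_j^TS_j\prec T^2+T^M,\qquad E^TE\prec T^{2M}\quad(E\in{\cal E}),\label{eq:u1}\\
\Sym\Psi(\alpha,T,H_1+H_{\nu+1},\dots,H_\nu+H_{2\nu})\succ T^{\kappa+1},\label{eq:u2}
\end{gather}
with any fixed order of the factors in $\Psi$. Since $T$ vanishes at scalars, $\S$ is empty.

{\em If $\alpha\in\Omega$, the tests can be passed.} Let $\Phi(\alpha,k)>0$. On $\bigotimes_j\R^{k_j+1}$ let $T=I$. Let $H_j,S_j,H_{\nu+j},S_{\nu+j}$ act on the $j$-th factor, with basis $f_0,\dots,f_{k_j}$, by
\[
H_jf_i=if_i,\qquad S_jf_i=f_{i-1},\qquad H_{\nu+j}f_i=(k_j-i)f_i,\qquad S_{\nu+j}f_i=f_{i+1},
\]
where $f_{-1}=f_{k_j+1}=0$. Every $E\in{\cal E}$ vanishes, $S_j^TS_j\preceq T^2$, and $H_j+H_{\nu+j}=k_jI$.

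Encode these matrices in $X_1,X_2$ by Lemma \ref{lem:symcode}, and put $R_k=\frac12I+\varepsilon X_k$. As $\varepsilon\to0$ we have $\hat G_k=R_k^{-1}-I\to I$. So for small $\varepsilon>0$, Eq. (\ref{eq:realize}) realizes these matrices by undirected networks. By homogeneity, all decoded matrices are multiplied by one number $t$, a positive power of $\varepsilon$. The relations in $\cal E$ are homogeneous and still vanish. Thus Eq. (\ref{eq:u1}) holds for small $t$. So does Eq. (\ref{eq:u2}), which reads $t^\kappa\Phi(\alpha,k)>t^{\kappa+1}$.

{\em If the tests are passed, then $\alpha\in\Omega$.} Let $t=\|T\|\in(0,\frac12)$, so that $\|E\|\leq t^M$ for all $E\in{\cal E}$. The constants in $O(\cdot)$ below depend only on $\Psi$, and not on $L$ or on the networks.

Start with an eigenvector of $T$ for the eigenvalue $t$, and apply Lemma \ref{lem:filter} to $H_1,\dots,H_{2\nu}$ in turn. After $j$ steps the errors are at most $9t^{M/4^j}$. We obtain a unit vector $v$ and numbers $h_j\in[-1,1]$ with
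\begin{equation}\label{eq:joint}
\|(T-tI)v\|\leq t^L,\qquad \|(H_j-h_jI)v\|\leq t^L .
\end{equation}

We claim that each $h_j$ is within $t^{L/2}$ of $t\N$. Suppose that this fails for some $j$, and drop that index. Let $i_0=\lceil3/t\rceil$, and for $0\leq i\leq i_0$ put
\[
v_i=(S/t)^iv,\qquad r_i=\big(H-(h-it)I\big)v_i .
\]
Since $\|S/t\|^2\leq1+t^{M-2}$, all the powers $(S/t)^i$ with $i\leq i_0$ have norm at most $2$. We have the identities
\begin{align*}
(T-tI)v_{i+1}&=(S/t)(T-tI)v_i+t^{-1}[T,S]v_i,\\
r_{i+1}&=(S/t)r_i+t^{-1}([H,S]+TS)v_i-(T-tI)v_{i+1}.
\end{align*}
Iterating them at most $i_0\leq4/t$ times gives $\|(T-tI)v_i\|=O(t^{L-2})$ and $\|r_i\|=O(t^{L-3})$.

Put $K=T^2-S^TS$, so that $\|K\|\leq2t^2$ and $\|KH\|\leq t^M$. Then
\[
(h-it)Kv_i=KHv_i-Kr_i=O(t^{L-1}).
\]
By assumption $|h-it|\geq t^{L/2}$, so $\|Kv_i\|=O(t^{L/2-1})$. Therefore
\[
\|v_i\|^2-\|v_{i+1}\|^2=t^{-2}v_i^*(t^2I-T^2)v_i+t^{-2}v_i^*Kv_i=O(t^{L/2-3}).
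\]
Summing gives $\|v_{i_0}\|^2=1+O(t^{L/2-4})$. As $t<\frac12$, for large $L$ we get $\|v_{i_0}\|\geq\frac12$ and $\|r_{i_0}\|<\frac12$. But $\|r_{i_0}\|\geq(i_0t-2)\|v_{i_0}\|\geq\frac12$. This contradiction proves the claim.

It follows that $h_j+h_{\nu+j}=k_jt+O(t^{L/2})$ for some $k\in\N^\nu$. Evaluate the quadratic forms in Eq. (\ref{eq:u2}) at $v$. Since $T$ and the $H_j$ have norm at most $1$, Eq. (\ref{eq:joint}) gives
\[
t^\kappa\Phi(\alpha,k)>t^{\kappa+1}-O(t^{L/2}).
\]
For large $L$ the right side is positive for all $t\in(0,\frac12)$. Hence $\alpha\in\Omega$.
\end{pf}

\subsection{Directed networks}\label{sec:dir}

The preceding argument depends on norm estimates, which eigenvalues do not provide for directed networks. We now use only eigenvalues and traces. Integers will be multiplicities of eigenvalues. Real numbers will be single eigenvalues, whose powers can be read from traces. Eq. (\ref{eq:trace}) is what forces those eigenvalues to be single.

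Put $M=2\kappa+7$. For a real square matrix $Y$ and $1\leq a<M$ define
\[
\rho_a(Y)=\tr\big((I-Y)^a-(I-Y)^M\big),\qquad \omega(Y)=\tr\big(Y(I-Y)^M\big).
\]
The {\em values} of $Y$ are the numbers $1-\re z$, where $z$ runs with multiplicity over the eigenvalues with $\re z>\frac12$. Let $\sigma_a(Y)$ be the sum of the $a$-th powers of the values.

\begin{lemma}\label{lem:read}
Let $c$ be sufficiently small in terms of $M$, and suppose that the eigenvalues of $Y-Y^2$ satisfy Eq. (\ref{eq:cusp}). Then all eigenvalues of $Y$ have positive real part, all values lie in $(0,2c)$, $\omega(Y)>0$, and
\[
|\rho_a(Y)-\sigma_a(Y)|\leq8M\,\omega(Y)\qquad(1\leq a<M).
\]
\end{lemma}
\begin{pf}
Let $z$ be an eigenvalue of $Y$ and $w=z-z^2$. Then $z=\xi$ or $z=1-\xi$, where
\[
\xi=\tfrac12\big(1-\sqrt{1-4w}\big)=w+w^2+\cdots
\]
is a power series with real coefficients. Put $x=\re\xi$. By Eq. (\ref{eq:cusp}), $x=(1+O(c))|w|$ and $|\im\xi|\leq(1+O(c))|w|^M$. So for small $c$ we have $0<x<2c$ and $|\im\xi|\leq2x^M$.

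If $z=\xi$, then
\[
\re\big(z(1-z)^M\big)\geq x/2,\qquad |(1-z)^a-(1-z)^M|\leq2Mx .
\]
If $z=1-\xi$, then $x$ is a value, and
\[
\re\big(z(1-z)^M\big)\geq x^M/2,\qquad |\xi^a-\xi^M-x^a|\leq4Mx^M .
\]
Summing over the eigenvalues proves the lemma.
\end{pf}

\begin{pf}[Proof of (a)$\Rightarrow$(b)]
{\em The tests.} We use matrices $F_1,\dots,F_\nu$ and $Y_\beta$, where $\beta$ runs over the nonzero vectors in $\{0,\dots,\kappa\}^{\nu+1}$. We call these matrices {\em registers}. Write $Y_0,\dots,Y_\nu$ for the $Y_\beta$ indexed by the unit vectors. The register $Y_\beta$ is intended to hold the number $\beta\cdot u$, where $u=(u_0,\dots,u_\nu)$.

The polarization identity
\[
u_{i_1}\cdots u_{i_a}=\frac1{a!}\sum_{\emptyset\neq K\subset\{1,\dots,a\}}(-1)^{a-|K|}\Big(\sum_{l\in K}u_{i_l}\Big)^a
\]
expresses any polynomial $p(u)$ of degree at most $\kappa$ without constant term as $\sum c_{\beta,a}(\beta\cdot u)^a$. We put $\langle p\rangle=\sum c_{\beta,a}\rho_a(Y_\beta)$. For $p=\Psi$ the coefficients $c_{\beta,a}$ are polynomials in $\alpha$. Put also
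\[
\tau=-\tr\,(I-\hat G_2)^2,\qquad \delta=\rho_{M-1}(Y_0).
\]
Consider the following inequalities, for all $\beta$ and $j$:
\begin{align}
\tr Y_\beta&<\tfrac32\tau,\label{eq:d1}\\
16M\sum_{\text{registers }Y}\omega(Y)&<\delta,\label{eq:d2}\\
\Big|\rho_1(Y_\beta)-\sum_i\beta_i\rho_1(Y_i)\Big|&<\delta,\label{eq:d3}\\
\big|\rho_a(F_j)-\langle u_0^{a-1}u_j\rangle\big|&<\delta\qquad(a=1,2,3),\label{eq:d4}\\
\rho_{\kappa+1}(Y_0)&<\langle\Psi\rangle .\label{eq:d5}
\end{align}
They are linear in the traces. So they form a finite list of conditions $\tr q>0$, where each $q$ is a polynomial in the registers, $(I-\hat G_2)^2$ and $\alpha$.

Introduce one more matrix $S$, and one matrix $S_q$ for each condition. Let the registers, $S$ and the $S_q$ be the polynomials in $\hat G_1,\hat G_2$ given by Lemma \ref{lem:dircode}. We impose the tests
\[
\Real_c(Y-Y^2)\ \text{ for each register }Y,\qquad \Pos\big(q+[S,S_q]\big)\ \text{ for each }q .
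\]
None of these polynomials depends on $c$. We choose $c$ last, small enough for Lemmas \ref{lem:tests} and \ref{lem:read} and for the estimates below. The registers vanish at scalars, so $\A$ is singular whenever $n=2$. As before, this makes $\S$ empty.

{\em If $\alpha\in\Omega$, the tests can be passed.} Let $\Phi(\alpha,k)>0$, and put $u=(t,k_1t,\dots,k_\nu t)$ with $t>0$ small. Take diagonal registers of order $n-1$. Let $F_j$ have $k_j$ entries $1-t$. Let $Y_\beta$ have one entry $1-\beta\cdot u$ if $\beta\cdot u>0$. For the moment, let all other entries be $0$.

Zero entries contribute nothing to $\rho_a$ or $\omega$. Hence, with constants that depend on $k$ but not on $n$,
\[
\rho_a(Y)=\sigma_a(Y)+O(t^M),\qquad \omega(Y)=O(t^M),\qquad \delta=t^{M-1}-t^M .
\]
The left sides of Eqs. (\ref{eq:d2})--(\ref{eq:d4}) are $O(t^M)$, and Eq. (\ref{eq:d5}) reads $t^{\kappa+1}<t^\kappa\Phi(\alpha,k)+O(t^M)$. Fix $t$ so small that all of these hold and all values are less than $c/2$. With $(I-\hat G_2)^2=-I/n$ we have $\tau=1-1/n$, so Eq. (\ref{eq:d1}) holds for $n>3$.

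The traces $\tr q$ are bounded independently of $n$. Choose $n$ from Lemma \ref{lem:dircode} so large that the registers fit and every $\bar q=\tr q/(n-1)$ lies in $(0,2)$. Then replace the zero diagonal entries of the registers by a number in $(0,c/2)$ so small that these strict inequalities persist. Every $Y-Y^2$ now has its eigenvalues in $(0,c/2)$.

Each $q$ is diagonal. Put
\[
S=\sum_{i=1}^{n-2}e_{i+1}e_i^T,\qquad S_q=\sum_{i=1}^{n-2}\Big(\sum_{l\leq i}(q_{ll}-\bar q)\Big)e_ie_{i+1}^T .
\]
Then $q+[S,S_q]=\bar qI$. All these matrices are tridiagonal, so Lemma \ref{lem:dircode} provides two networks that encode them. These networks pass every test.

{\em If the tests are passed, then $\alpha\in\Omega$.} A real matrix whose eigenvalues have positive real part has positive trace, and a commutator has trace zero. So Eqs. (\ref{eq:d1})--(\ref{eq:d5}) hold. Lemma \ref{lem:read} applies to every register. With Eq. (\ref{eq:d2}) it gives $\delta>0$ and
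\begin{equation}\label{eq:readout}
|\rho_a(Y)-\sigma_a(Y)|\leq\delta/2 .
\end{equation}

By Eqs. (\ref{eq:trace}) and (\ref{eq:d1}), $\tr Y_\beta<\frac32$. All eigenvalues of $Y_\beta$ have positive real part, and each value accounts for more than $1-2c>\frac34$ of the trace. So $Y_\beta$ has at most one value. Call it $y_\beta$, and put $y_\beta=0$ if there is none. Let $u_i$ be this number for $Y_i$, and let $t=u_0$. Eq. (\ref{eq:readout}) with $Y=Y_0$ and $a=M-1$ gives
\[
0<\delta\leq2t^{M-1},\qquad\text{and hence}\quad 0<t<2c .
\]

From here on, the constants in $O(\cdot)$ depend only on $\Psi$, and not on $c$ or on the networks. Eqs. (\ref{eq:d3}) and (\ref{eq:readout}) give $y_\beta=\beta\cdot u+O(\delta)$. Since $\sigma_a(Y_\beta)=y_\beta^a$, we get $\langle p\rangle=p(u)+O(\delta)$ for each $p$ used above. Eq. (\ref{eq:d4}) then gives
\[
\sigma_a(F_j)=t^{a-1}u_j+O(\delta)\qquad(a=1,2,3).
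\]
Therefore, with sums taken over the values $x$ of $F_j$,
\[
\sum x=u_j+O(\delta)=O(1),\qquad \sum x(x-t)^2=O(\delta).
\]
Let $k_j$ be the number of values of $F_j$ that exceed $t/2$. For every $x>0$ we have $|x-t\,{\bf 1}_{x>t/2}|\leq2x|x-t|/t$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum x-k_jt\Big|\leq\frac2t\Big(\sum x\Big)^{1/2}\Big(\sum x(x-t)^2\Big)^{1/2}=O\big(t^{(M-3)/2}\big)=O(t^{\kappa+2}).
\]
So $u_j=k_jt+O(t^{\kappa+2})$, and Eq. (\ref{eq:d5}) yields
\[
t^\kappa\Phi(\alpha,k)>t^{\kappa+1}-O(t^{\kappa+2}).
\]
Since $t<2c$, the right side is positive when $c$ is small. Hence $\alpha\in\Omega$. This completes the proof of Theorem \ref{thm:main}.
\end{pf}

\subsection{A fixed stability margin}

The networks constructed above may synchronize very slowly. One might hope that the problem becomes decidable once systems near the boundary of stability are excluded. For undirected networks it does not, if the matrices $D_k$ and the dimension $m$ are unrestricted.

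We use the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{mip}, in the synchronous form that follows from \cite[Theorem 1.1]{bcv}. A {\em game} consists of a finite set of questions, a rational probability distribution $\mu$ on pairs of questions, a set of answers $\{1,\dots,K\}$, and a function $W(x,y,a,b)\in\{0,1\}$. A {\em strategy} assigns to each question $x$ orthogonal projections $\Pi_{x1},\dots,\Pi_{xK}$ that sum to $I$, all on one finite-dimensional Hilbert space. Its {\em score} is the normalized trace of
\begin{equation}\label{eq:game}
\sum_{x,y,a,b}\mu(x,y)W(x,y,a,b)\,\Pi_{xa}\Pi_{yb}.
\end{equation}
The theorem gives an algorithm that converts a Turing machine into a game. If the machine halts, some strategy has score $1$. Otherwise every strategy has score at most $\frac12$.

\begin{theorem}\label{thm:gap}
There is an algorithm that converts a Turing machine into a rational system $(A,D_1,D_2)$ with the following properties. If the machine halts, there are two undirected networks for which all eigenvalues of $\A$ have real part at most $-1$. If it does not halt, then for every $n\geq2$ and any two undirected networks on $n$ nodes, $\A$ has a real eigenvalue that is at least $1$.
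\end{theorem}
\begin{pf}
Use Lemma \ref{lem:symcode} with one symmetrized polynomial $Z_x$ for each question, and substitute
\[
X_1=\hat G_1-\hat G_2,\qquad X_2=[X_1,[X_1,\hat G_2]].
\]
These matrices are symmetric, and every pair from that lemma arises in this way. Indeed, let $X'$ have off-diagonal blocks $(X_2)_{ab}/(h_a-h_b)^2$ and zero diagonal blocks. Take $\hat G_2=\gamma I+X'$ and $\hat G_1=\hat G_2+X_1$ with $\gamma$ large.

Let $l_1,\dots,l_K$ be the Lagrange basis polynomials for the points $1,\dots,K$. Let $V$ be the expression (\ref{eq:game}) with $l_a(Z_x)$ in place of $\Pi_{xa}$. For a small rational $\varepsilon>0$ put
\[
P_x=\varepsilon^{-2}\prod_a(Z_x-aI)^2,\qquad P_*=8(I-\Sym V).
\]
Apply Lemma \ref{lem:cyclic} to each of these with a common $\ell$, and let $\A$ be the direct sum of the matrices $2\ell(C-I)$.

Suppose that the machine halts, and take a strategy of score $1$. We may assume that it is real, by regarding $\C^N$ as $\R^{2N}$. Whenever $\mu(x,y)>0$ and $W(x,y,a,b)=0$, we have $\tr(\Pi_{xa}\Pi_{yb})=0$ and hence $\Pi_{xa}\Pi_{yb}=0$. So the expression (\ref{eq:game}) equals $I$. Encode the matrices $\sum_aa\Pi_{xa}$ as the $Z_x$. Then $P_*$ and all $P_x$ vanish, and every eigenvalue of $\A$ is $-2\ell$.

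Now suppose that two undirected networks give $P_*\prec2I$ and $P_x\prec2I$ for all $x$. Every eigenvalue of $Z_x$ is then within $(2\varepsilon)^{1/K}$ of an answer. Let $\Pi_{xa}$ be the spectral projection of $Z_x$ for the eigenvalues near $a$. We can compute $\varepsilon$ from $K$ so that
\[
\|l_a(Z_x)l_b(Z_y)-\Pi_{xa}\Pi_{yb}\|\leq\frac1{4K^2}.
\]
The normalized trace of $V$ exceeds $\frac34$, so this strategy has score greater than $\frac12$, and the machine halts. Thus, if it does not halt, one of the symmetric matrices $P_*$, $P_x$ has an eigenvalue that is at least $2$. Then $\A$ has a real eigenvalue that is at least $2\ell(2^{1/\ell}-1)\geq2\ln2>1$.
\end{pf}

\section{Discrete-time systems}\label{sec:discrete}

The linear case of the discrete-time model in \cite{wu} is
\begin{equation}\label{eq:discrete}
x(p+1)=\Big(I-\sum_kG_k\otimes D_k\Big)(I\otimes A)\,x(p).
\end{equation}
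It synchronizes exactly when $I\otimes A-\sum_k\hat G_k\otimes D_kA$ has spectral radius less than $1$. Define $\Omega_{\rm dir}$ and $\Omega_{\rm und}$ as before.

\begin{theorem}\label{thm:discrete}
For Eq. (\ref{eq:discrete}) with $r=2$ and general rational $D_1,D_2$, the sets that occur as $\Omega_{\rm dir}$ are exactly the effectively open subsets of $(0,1)^d$. The same is true of $\Omega_{\rm und}$. In both cases there is a family with the two properties in Corollary \ref{cor:undecidable}.
\end{theorem}
\begin{pf}
Effective openness follows as in Theorem \ref{thm:main}. For the converse, given $C$ from Lemma \ref{lem:cyclic}, take
\[
A=\begin{pmatrix}C_0(\alpha)&0\\I&0\end{pmatrix},\qquad D_k=\begin{pmatrix}0&C_k\\0&0\end{pmatrix}.
\]
Then $I\otimes A-\sum_k\hat G_k\otimes D_kA$ has the same nonzero eigenvalues as $C$. So for any $P$ we have a test that is passed exactly when $P(\hat G_1,\hat G_2)$ has spectral radius less than $1$.

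The choice $P=1-q$ satisfies both implications stated for $\Pos(q)$. For $\Real_c(q)$, let $f$ be the Taylor polynomial of degree $M+1$ of $\exp(\ii z-z^{M+1})$. For small $z$ the condition $|f(z)|<1$ again has the form of Eq. (\ref{eq:boundary}). The proof in Section \ref{sec:dir} that $\Omega_{\rm dir}=\Omega$ now applies unchanged.

For undirected networks, follow Section \ref{sec:und} with $X_k=\hat G_k-I$, and impose each inequality $q\succ0$ in Eqs. (\ref{eq:u1}) and (\ref{eq:u2}) by $\Pos(q)$. Passing these tests implies the inequalities, and hence $\alpha\in\Omega$. Conversely, for $\alpha\in\Omega$ take $\hat G_k=I+\varepsilon X_k$ with the encoding used there. For small $\varepsilon$ every $q$ has its eigenvalues in $(0,2)$, so the tests are passed. The last assertion follows as in Corollary \ref{cor:undecidable}.
\end{pf}

\section{Conclusions}

We have determined the parameter regions on which a rational affine family of linear systems can be synchronized via two weighted networks, directed or undirected, in continuous or discrete time. Two conclusions follow. First, the failure of the networks to commute can itself be the cause of synchronization. There are systems that no simultaneously triangularizable pair can synchronize but that two general networks can, and the number of nodes required has no computable bound. Second, an effective criterion on the node alone cannot be both necessary and sufficient unless the class of systems or networks is restricted, for instance by commutativity in the undirected case.

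Our systems have a large state dimension, which we have not tried to minimize, and the synchronizing networks are dense. The proofs do not settle the problem in small dimensions or for a single directed network. They also do not cover directed networks with negative weights, for which Eq. (\ref{eq:trace}) fails.

\end{document}
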